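# Continuous Reductions To Hessenberg Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous unitary reduction to Hessenberg form exists on a neighborhood of a complex matrix if and only if the characteristic polynomial of that matrix, divided by its minimal polynomial, has no multiple root.

The least number of continuous pieces needed to reduce all real, or all complex, $n\times n$ matrices is $n^2/4+O(n^{3/2})$. For the real matrices with $n$ prescribed distinct eigenvalues, at most one of them real, it is exactly $\lfloor (n-1)^2/4\rfloor+1$.

## §1. INTRODUCTION

Algorithms for matrices depending on parameters often begin each step with a reduction to Hessenberg form. An example is Algorithm 3.2 of Li [1], which seeks $c^*$ such that $A(c^*)$ has a given spectrum $\lambda^*$ of distinct numbers. Its quadratic convergence is proved under an extra assumption, Hypothesis S: the unitary matrix which reduces $A(c)$ is a single-valued continuous function of $c$ near $c^*$. A reduction routine, however, sees only the matrix and does not know $c^*$. This suggests two questions.

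(i) Near which matrices can the reduction be chosen continuously?

(ii) How many continuous rules are needed to reduce all matrices, or all matrices with spectrum $\lambda^*$?

NOTATION: $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathcal U_n$ is the group of unitary matrices with entries in $\mathbb F$. The columns of $I$ are $e_1,\dots,e_n$. "Hessenberg" means upper Hessenberg. We write $\chi_A$ and $\mu_A$ for the characteristic and minimal polynomials of $A$. Throughout, $n\ge3$ and

$$\alpha_n=\left\lfloor \frac{(n-1)^2}{4}\right\rfloor,\qquad \beta_n=\left\lfloor \frac{n(n-1)}{4}\right\rfloor .$$

A *reduction* on $\mathcal S\subset\mathbb F^{n\times n}$ is a continuous map $U:\mathcal S\to\mathcal U_n$ such that $U(A)^HAU(A)$ is Hessenberg for every $A\in\mathcal S$. Both questions are cases of

PROBLEM H. *Find the least number $b(\mathcal S)$ of subsets which cover $\mathcal S$ and each of which carries a reduction.*

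No regularity is required of the subsets.

The closest earlier work known to us is that of Jacob [2]. He reduces a continuous matrix field over a space of finite dimension, after a small perturbation, to a form which is Hessenberg outside a corner whose size depends on that dimension. For obstructions to continuous diagonalization see Grove and Pedersen [3] and Friedman and Park [4]. Ziegler [5] counts the case distinctions needed to diagonalize symmetric matrices, in a model where the output may depend on the encoding of the input. The number $b$ is a variant of the genus of Schwarz [6], whose use for counting the branches of an algorithm is due to Smale [7]. We know of no earlier answer to (i) or (ii).

We answer (i) for complex matrices, and within the Hermitian and real symmetric classes. For (ii) we prove $b(\mathbb F^{n\times n})=n^2/4+O(n^{3/2})$. If $\lambda^*$ consists of $n$ distinct elements of $\mathbb F$, the matrices with this spectrum need between $\alpha_n+1$ and $\beta_n+1$ pieces, about half as many as for their Schur form. For real matrices with distinct prescribed eigenvalues, at most one of them real, the number is exactly $\alpha_n+1$.

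In §2 we collect the topological tools and prove a gluing lemma. In §3 we treat the local question, the lower bounds and the upper bounds, in this order. Examples follow in §4.

## §2. FLAGS AND GLUING

A *flag* is a chain of subspaces $V_0\subset\dots\subset V_n$ with $\dim V_j=j$. It is a *Hessenberg flag* of $A$ if $AV_j\subset V_{j+1}$ for $j<n$. The matrix $U^HAU$ is Hessenberg exactly when the leading columns of $U$ span such a flag. The QR decomposition with positive diagonal is real analytic on invertible matrices and preserves the flag. Hence any continuous basis in which $A$ is Hessenberg gives a reduction.

For a line bundle $L$, let $t(L)$ be its first Chern class if $L$ is complex, and its first Stiefel–Whitney class if $L$ is real. We use three known facts.

**F1** ([8], [9]). On the manifold of flags of $\mathbb F^n$, let $t_j=t(V_j\ominus V_{j-1})$. Then $t_1^{n-1}t_2^{n-2}\cdots t_{n-1}\ne0$.

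**F2** ([8], [10]). Let $m=\lfloor n/2\rfloor$ and $T=SO(2)^m$. Then $SO(n)/T$ is a closed orientable manifold of dimension $2\alpha_n$, with a CW decomposition into cells of even dimension. Its rational cohomology ring is generated by the Chern classes of the $m$ tautological oriented plane bundles, regarded as complex line bundles.

**F3** ([11], [12]). Let $B$ be a closed semialgebraic subset of a semialgebraic set $C$, and let $s$ be a section of a locally trivial bundle over $C$. Every homotopy of sections starting at $s|_B$ extends to one starting at $s$. Indeed, $(C\times\{0\})\cup(B\times[0,1])$ is a strong deformation retract of $C\times[0,1]$ by [11], and the lifting theorem of [12] applies.

The first lemma is standard. We prove it because our subsets are arbitrary.

LEMMA 2.1. *Let $X$ be a metric space. A line subbundle of $X\times\mathbb F^m$ which is trivial over $Y\subset X$ is trivial over an open set containing $Y$. Consequently, if $X=Y_1\cup\dots\cup Y_k$ and such a bundle $L_i$ is trivial over $Y_i$ for each $i$, then $t(L_1)\cdots t(L_k)=0$.*

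PROOF: Let $P(x)$ be the orthogonal projector onto the fibre, and $s$ a unit section over $Y$. For $y\in Y$ choose $\rho_y>0$ so that $\|s(y')-s(y)\|_2<1/4$ for $y'\in Y$ within $2\rho_y$ of $y$, and $\|P(x)-P(y)\|_2<1/4$ for $x$ within $\rho_y$ of $y$. Take a locally finite partition of unity $(\psi_y)$ subordinate to the balls of radius $\rho_y$ about $y$. On their union put

$$\tilde s(x)=P(x)\sum_y\psi_y(x)s(y).$$

If $y_0$ has the largest radius among the points with $\psi_y(x)>0$, then $\|\tilde s(x)-s(y_0)\|_2<1/2$. So $\tilde s$ never vanishes.

For the second assertion we may now take the $Y_i$ open. Each $t(L_i)$ comes from $H^*(X,Y_i)$, so the product comes from $H^*(X,X)=0$. ∎

The next lemma lets two pieces of a Schur form merge into one piece of a Hessenberg form. It rests on the familiar contraction of $\operatorname{diag}(g,\bar g)$ inside $SU(2)$.

LEMMA 2.2. *Let $\mathcal S=O_0\cup O_1$, where $O_0,O_1$ are relatively open and carry reductions $U_0,U_1$. Let $0\le k<n$, and suppose that on $O_0\cap O_1$:*

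a) *$U_0$ and $U_1$ have the same first $k$ columns;*

b) *the flag of $U_1$ satisfies $AV_j\subset V_j$ for $j\ge k$;*

c) *the flags of $U_0$ and $U_1$ are homotopic through continuous families of Hessenberg flags, with $V_1,\dots,V_k$ kept fixed.*

*Then $\mathcal S$ carries a reduction.*

PROOF: Scale the last columns so that $\det U_0=\det U_1=1$. The matrices of determinant one in $\mathcal U_{n-k}$ form a fibre bundle over the flags of $\mathbb F^{n-k}$. So the homotopy in c) lifts to a homotopy of reductions from $U_0$ to $U_1D$. Here $D=\operatorname{diag}(d_1,\dots,d_n)$ is unitary and continuous in $A$, with $\det D=1$ and $d_1=\dots=d_k=1$.

For $|z|\le1$ let $G_j(z)$ be the Givens rotation in the plane $(j,j+1)$ with block

$$\begin{pmatrix} z&-\sqrt{1-|z|^2}\\ \sqrt{1-|z|^2}&\bar z\end{pmatrix}.$$

With $g_j=d_1\cdots d_j$ we have $D=G_{k+1}(g_{k+1})\cdots G_{n-1}(g_{n-1})$. Move the $g_j$ to $1$ along straight segments, one at a time. At every moment the product is diagonal except for at most one $2\times2$ block, which lies after position $k$. By b), conjugating $U_1^HAU_1$ by this product gives a Hessenberg matrix. We thus obtain a homotopy of reductions $W(A,t)$ from $U_0$ to $U_1$ on $O_0\cap O_1$.

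Choose a continuous $\tau:\mathcal S\to[0,1]$ equal to $0$ near $\mathcal S\setminus O_1$ and to $1$ near $\mathcal S\setminus O_0$. Take $W(A,\tau(A))$ on $O_0\cap O_1$, $U_0$ outside $O_1$, and $U_1$ outside $O_0$. ∎

## §3. EXISTENCE AND NUMBER OF REDUCTIONS

**3.1. Local Existence.** We begin with a constraint which continuity places on the flag.

LEMMA 3.1. *Let $A$ and $M$ be commuting diagonalizable matrices with a joint eigenspace $E$ of dimension $2$. Let $V(\cdot)$ be a continuous Hessenberg flag on the matrices $A+\epsilon M$, for small $\epsilon\ge0$. Then some $V_j(A)$ is invariant under both $A$ and $M$ and meets $E$ in a line.*

PROOF: For small $\epsilon>0$, the eigenspaces of $A_\epsilon=A+\epsilon M$ are the joint eigenspaces. Split the Hessenberg form of $A_\epsilon$ into unreduced diagonal blocks. Each block is diagonalizable and nonderogatory, so its eigenvalues are simple. The double eigenvalue belonging to $E$ therefore occurs in two different blocks. Hence some $V_j(A_\epsilon)$ is $A_\epsilon$-invariant and meets $E$ in a line.

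This subspace is a sum of subspaces of the joint eigenspaces. So it is invariant under $A$, under $M$, and under the joint spectral projector onto $E$, whose trace on it is $1$. These conditions pass to the limit along a sequence $\epsilon\to0$ on which $j$ is constant. ∎

THEOREM 3.1. *Let $A^{(0)}\in\mathbb C^{n\times n}$. Some neighborhood of $A^{(0)}$ in $\mathbb C^{n\times n}$ carries a reduction if and only if $\chi_{A^{(0)}}/\mu_{A^{(0)}}$ has no multiple root. The reduction can then be chosen real analytic.*

*Within the Hermitian matrices, or within the real symmetric matrices with $\mathbb F=\mathbb R$, a local reduction exists if and only if every eigenvalue of $A^{(0)}$ has multiplicity at most $2$.*

PROOF: The condition says that each eigenvalue, of algebraic multiplicity $m$, has a Jordan block of size at least $m-1$. Suppose it holds. Let $P(A)$ be the spectral projector for the eigenvalues of $A$ near this one; it is analytic in $A$. We can choose $v,w$ so that

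$$P(A)v,\ AP(A)v,\ \dots,\ A^{m-2}P(A)v,\ P(A)w$$

is a basis of the range of $P(A)$ at $A=A^{(0)}$, and hence nearby. In this basis the restriction of $A$ is Hessenberg. Joining these bases and taking the QR decomposition gives a reduction.

Now suppose the condition fails at an eigenvalue, which we shift to $0$. Let $V(\cdot)$ be a continuous Hessenberg flag on an open set $\Omega\ni A^{(0)}$. There are two cases.

*Case 1: $0$ has at least three Jordan blocks.* Keep one zero on the diagonal of each of three such blocks, and perturb all other diagonal entries of the Jordan form to distinct nonzero numbers. This gives a diagonalizable $A\in\Omega$ whose kernel $R$ has dimension $3$. The proper nonzero subspaces among the $V_j(A)\cap R$ are a line $R_1$ and a plane $R_2\supset R_1$.

Choose $x\in R\setminus R_2$ and a plane $E\subset R$ containing neither $x$ nor $R_1$. Let $Mx=x$, and let $M$ vanish on $E$ and on the other eigenspaces of $A$. By Lemma 3.1, $R_1$ or $R_2$ is $M$-invariant. But an $M$-invariant subspace of $R$ contains $x$ or lies in $E$, a contradiction.

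*Case 2: $0$ has two Jordan blocks of size at least $2$.* In each of them replace the leading $2\times2$ submatrix by

$$\begin{pmatrix}0&1\\ \delta^2e^{i\theta}&0\end{pmatrix},\qquad 0\le\theta\le2\pi .$$

Perturb all other diagonal entries of the Jordan form to distinct numbers of modulus different from $\delta$. For small perturbations and small $\delta>0$ we obtain a closed loop of diagonalizable matrices $A_\theta\in\Omega$. The eigenvalues $\pm\delta e^{i\theta/2}$ have two-dimensional eigenspaces $E_\theta^\pm$, and $E^\pm_{2\pi}=E_0^\mp$.

Whenever $V_j=V_j(A_\theta)$ is $A_\theta$-invariant, call

$$\big(\dim V_j\cap E_\theta^+,\ \dim V_j\cap E_\theta^-\big)$$

its *type*. Let $\Theta_+$ and $\Theta_-$ be the sets of $\theta$ at which the types $(1,0)$ and $(0,1)$ occur, respectively. The two dimensions are the traces of spectral projectors on $V_j$, so these sets are closed. The types at a given $\theta$ form a chain in the componentwise order, so the sets are disjoint.

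They also cover $[0,2\pi]$. Let $M$ vanish on every eigenspace of $A_\theta$ except $E_\theta^-$. On $E_\theta^-$ let it have distinct eigenvalues, and let it not preserve the unique line among the $V_j\cap E_\theta^-$. Lemma 3.1 with $E=E_\theta^+$ shows that $(1,0)$ or $(1,2)$ occurs. By symmetry $(0,1)$ or $(2,1)$ occurs. Since $(1,2)$ and $(2,1)$ cannot both occur, $\theta\in\Theta_+\cup\Theta_-$.

So one of $\Theta_\pm$ is the whole interval. This is impossible, because $0\in\Theta_\pm$ if and only if $2\pi\in\Theta_\mp$.

For Hermitian or real symmetric matrices the construction of a reduction is unchanged, and only Case 1 arises. There we keep $A$ in the class, choose a unit vector $x\in R\setminus R_2$ not orthogonal to $R_1$, and take $E=R\cap x^\perp$ and $M=xx^H$. ∎

**3.2. Lower Bounds.** The obstruction is that an eigenvector of a Hessenberg matrix can be normalized continuously with only two rules, whatever $n$ is. For the topology of the Hermitian tridiagonal case see [13], [14]; we give a direct argument which covers all Hessenberg matrices.

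LEMMA 3.2. *Let $\mathcal H_\lambda$ be the set of Hessenberg matrices in $\mathbb F^{n\times n}$ having $\lambda$ as an algebraically simple eigenvalue, and let $\Lambda$ be the line bundle of left eigenvectors.*

a) *If $\lambda\in\mathbb F$, then $\mathcal H_\lambda$ is a union of two open sets over each of which the $\mathbb F$-line bundle $\Lambda$ is trivial.*

b) *If $\mathbb F=\mathbb R$ and $\lambda\notin\mathbb R$, the complex line bundle $\Lambda\otimes\Lambda$ is trivial.*

PROOF: For $H\in\mathcal H_\lambda$ put $s_l=h_{l+1,l}$. Let $\phi_l$ be the leading $l\times l$ minor of $\lambda I-H$, with $\phi_0=1$. The number $\lambda$ is an eigenvalue of exactly one unreduced diagonal block, say the one with indices $a,\dots,a'$. Thus $\phi_{a-1}\neq0$.

Let $Hx=\lambda x$, $y^TH=\lambda y^T$ and $y^Tx=1$. Then $x_l=0$ for $l>a'$ and $y_l=0$ for $l<a$. Solving for $y$ column by column (Hyman's recurrence) gives

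$$y_l\,s_a\cdots s_{l-1}=y_a\,\phi_{l-1}/\phi_{a-1},\qquad a\le l\le a'. \tag{3.1}$$

In particular $y_a\ne0$, since otherwise $y^Tx=0$.

The projector $P=xy^T=(p_{lj})$ is continuous in $H$. Its diagonal has sum $1$ and is supported in $[a,a']$. Therefore

$$\tau(H)=\sum_l l\,|p_{ll}|\Big/\sum_l|p_{ll}|$$

is continuous and lies in $[a,a']$. The open sets $O_j=\{|\tau-j|<1\}$, $1\le j\le n$, cover $\mathcal H_\lambda$, and on $O_j$ we have $a\le j\le a'$.

On $O_j$ let $y^{(j)}$ be the left eigenvector with $y^{(j)}_a=\phi_{a-1}s_a\cdots s_{j-1}$. By (3.1),

$$y^{(j)}_l=\begin{cases}\phi_{l-1}\,s_l\cdots s_{j-1},& a\le l\le j,\\ \phi_{l-1}/(s_j\cdots s_{l-1}),& j<l\le a'.\end{cases}\tag{3.2}$$

These expressions do not involve $a$ or $a'$. Given a point of $O_j$, choose $l$ with $p_{ll}\ne0$. This inequality persists nearby, so $l$ stays in $[a,a']$, and

$$y^{(j)T}=y_l^{(j)}\,e_l^TP/p_{ll}$$

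is continuous by (3.2). The $O_j$ with $j$ even are disjoint, and so are those with $j$ odd. This proves a).

On $O_j\cap O_{j+1}$ we have $y^{(j+1)}=s_jy^{(j)}$. If $H$ is real, $y^{(j)}\otimes y^{(j)}/\|y^{(j)}\|_2^2$ is therefore independent of $j$. This proves b). ∎

Let $\lambda^*$ consist of $n$ distinct numbers. Denote by $\mathcal M(\lambda^*)$ the matrices in $\mathbb F^{n\times n}$ with spectrum $\lambda^*$, and by $\mathcal N(\lambda^*)$ the normal ones among them. We consider two situations:

**(A)** $\lambda^*\subset\mathbb F$.

**(B)** $\mathbb F=\mathbb R$, and $\lambda^*$ is closed under conjugation and has at most one real member.

THEOREM 3.2. *Under (A) or (B), $b(\mathcal N(\lambda^*))\ge\alpha_n+1$. Moreover there is $\epsilon>0$, depending on $\lambda^*$, such that the same bound holds when the entries of $U^HAU$ below the subdiagonal are only required to have modulus less than $\epsilon$.*

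PROOF: Write $\mathcal N=\mathcal N(\lambda^*)$. Let $L_i$ be the bundle of right eigenvectors for $\lambda_i^*$, and $t_i=t(L_i)$. For a normal matrix, $y$ is a left eigenvector exactly when $\bar y$ is a right one. So the conclusions of Lemma 3.2 hold for $L_i$ over the Hessenberg matrices in $\mathcal N$. By Lemma 2.1 and the compactness of $\mathcal N$, for small $\epsilon$ they hold over the set $\mathcal N_\epsilon$ of matrices in $\mathcal N$ satisfying the weakened requirement.

Suppose $\mathcal N=Y_1\cup\dots\cup Y_{\alpha_n}$, where each $Y_k$ carries a continuous $U$ with $U^HAU\in\mathcal N_\epsilon$. The matrix $U(A)$ maps $L_i(U^HAU)$ onto $L_i(A)$. Hence, under (A), for each $i$ and $k$ the set $Y_k$ is a union of two sets over which $L_i$ is trivial. Under (B), $L_i\otimes L_i$ is trivial over $Y_k$ for each nonreal $\lambda_i^*$.

Under (A), Lemma 2.1 gives

$$t_{i_1}^2\cdots t_{i_{\alpha_n}}^2=0\qquad\text{for all } i_1,\dots,i_{\alpha_n}.\tag{3.3}$$

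But $\mathcal N$ is the flag manifold, and the nonzero monomial in F1 is divisible by a product of $\sum_{j=1}^{n-1}\lfloor j/2\rfloor=\alpha_n$ squares. This contradicts (3.3).

Under (B), restrict to one $SO(n)$-orbit in $\mathcal N$, which is a copy of $SO(n)/T$. Up to conjugation, the $L_i$ of the nonreal eigenvalues are the bundles in F2. By Lemma 2.1, every product of $\alpha_n$ of their classes $2t_i$ vanishes. By F2 the top rational cohomology then vanishes, a contradiction. ∎

**3.3. Upper Bounds.** Let $K_i(A)$ be the smallest $A$-invariant subspace containing $e_1,\dots,e_i$, with $K_0=0$. The increments of its dimension are the Hermite indices of control theory. Put

$$\omega(A)=\sum_{i=1}^n(\dim K_i(A)-i),\qquad 0\le\omega(A)\le n(n-1)/2 .$$

Being a sum of ranks up to a constant, $\omega$ is lower semicontinuous. We shall repeatedly use the following observation: *finitely many integer-valued lower semicontinuous functions are locally constant on any set where their sum is constant.*

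Call a semialgebraic set of matrices *uniform* if the distinct complex eigenvalues of its members can be listed as continuous semialgebraic functions $\lambda_l(A)$, each with constant Jordan block sizes. If $\mathbb F=\mathbb R$, we also require each $\lambda_l$ to be always real or never real.

LEMMA 3.3. *A uniform set $\mathcal P\subset\mathbb F^{n\times n}$ on which $\omega$ takes values in $\{p,p+1\}$ carries a reduction.*

PROOF: *Step 1: strata.* The spectral projectors $P_l$ are continuous on $\mathcal P$. Put $K_{l,i}=P_lK_i$, complexifying where necessary, and $d_{l,i}=\dim K_{l,i}$. These numbers are lower semicontinuous and their sum is $\omega+n(n+1)/2$.

So the array $d$ is locally constant on the closed subset $\mathcal P_0=\{\omega=p\}$ and on the open subset $\mathcal P_1=\{\omega=p+1\}$. Near a point of $\mathcal P_0$, the array at a point of $\mathcal P_1$ is larger by one in exactly one entry. Write $\mathcal P[d]$ for the set with array $d$.

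If $\mathbb F=\mathbb R$, conjugate eigenvalues have equal entries $d_{l,i}$. The entries of the nonreal eigenvalues are therefore locally constant on all of $\mathcal P$. Let $P'$ be the sum of their projectors and $k$ its rank; for $\mathbb F=\mathbb C$ put $P'=0$ and $k=0$. The vectors

$$A^tP'e_i,\qquad 0\le t<\dim P'K_i-\dim P'K_{i-1},$$

ordered by $i$ and then by $t$, form a continuous basis of the range of $P'$ in which $A$ is Hessenberg. If $k=n$ we are done. Otherwise we put these vectors first in all bases and flags below, and let $l$ run only over the eigenvalues in $\mathbb F$.

*Step 2: standard sections.* Let $E_l\subset\mathbb F^n$ be the range of $P_l$, and $N_l=(A-\lambda_lI)|_{E_l}$. Let $\mathcal E\to\mathcal P$ have as its fibre the choices of one Hessenberg flag of each $N_l$. Joining these flags gives a Hessenberg flag of $A$.

The Jordan form $J_l$ of $N_l$ is constant, so the solutions of $N_lX=XJ_l$ form a space of constant dimension. An invertible solution at one point thus extends continuously to a neighborhood. Hence $\mathcal E$ is a locally trivial bundle.

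On $\mathcal P[d]$ put $n_{l,i}=d_{l,i}-d_{l,i-1}$. The map $f\mapsto f(N_l)P_le_i$ identifies the *model* $\mathbb F[z]/(z^{n_{l,i}})$ with $K_{l,i}/K_{l,i-1}$. Choose in every model an ordered basis in which multiplication by $z$ is Hessenberg. This produces continuous bases of the $E_l$, and a section of $\mathcal E$ over $\mathcal P[d]$ which we call *standard*. The increasing powers of $z$ give a standard section $\kappa$. The decreasing powers give a standard section $\sigma$ consisting of invariant flags.

Any two standard sections over $\mathcal P[d]$ are homotopic. Indeed, let $W$ be a Hessenberg flag of a model. The flags $e^{sz}W$ are Hessenberg and have polynomial Plücker coordinates in $s$, so they converge as $s\to+\infty$. The limit is fixed by every $e^{sz}$, and is therefore the unique $z$-invariant flag.

*Step 3: limits of $\kappa$.* Let $\mathcal P[d]\subset\mathcal P_1$, and let $C_d$ be its closure in $\mathcal P$. Then $B_d=C_d\setminus\mathcal P[d]$ equals $C_d\cap\mathcal P_0$. Take $A\in B_d$, with array $d'$. This array arises from $d$ by lowering one entry $(l,i)$, and $i<n$ because $d_{l,n}=\dim E_l$. Thus

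$$n'_{l,i}=n_{l,i}-1,\qquad m:=n'_{l,i+1}=n_{l,i+1}+1 .$$

Let $A^{(\nu)}\to A$ with $A^{(\nu)}\in\mathcal P[d]$, and pass to a subsequence on which $\kappa(A^{(\nu)})$ converges.

The limit of $K_{l',i'}(A^{(\nu)})$ contains $K_{l',i'}(A)$, so it equals that space unless $(l',i')=(l,i)$. The exceptional limit is $N_l$-invariant, lies between $K_{l,i}(A)$ and $K_{l,i+1}(A)$, and exceeds the former by one dimension. It must correspond to the only invariant line $\mathbb Fz^{m-1}$ in the model $(l,i+1)$ at $A$.

Every other nonzero member of the flags arises from some $K_{l',i'-1}$ by adjoining vectors $N_{l'}^tP_{l'}e_{i'}$ with $t\le n_{l',i'}-2$. At $A$ these vectors remain independent modulo the limit of $K_{l',i'-1}$. For $(l,i)$ this holds because $t\le n'_{l,i}-1$. For $(l,i+1)$ it holds because the powers $z^t$, $t\le m-3$, are independent modulo $z^{m-1}$. The other models are unchanged.

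So the limit of $\kappa(A^{(\nu)})$ is the value at $A$ of the standard section given by

$$z^{m-1},\ 1,\ z,\ \dots,\ z^{m-2}$$

in the model $(l,i+1)$, and by increasing powers in the other models. It does not depend on the sequence. Hence $\kappa|_{\mathcal P[d]}$ extends to a continuous section over $C_d$. By Step 2, the restriction of this extension to $B_d$ is homotopic to $\kappa|_{B_d}$.

*Step 4: gluing.* By F3, the extension is homotopic over $C_d$ to a section equal to $\kappa$ on $B_d$. The finitely many closed sets $C_d$ and $\mathcal P_0$ cover $\mathcal P$ and overlap only within $\mathcal P_0$. We obtain a section $\varphi$ over $\mathcal P$ which equals $\kappa$ on $\mathcal P_0$ and is homotopic to $\sigma$ on $\mathcal P_1$.

The basis defining $\sigma$ gives a reduction $U_1$ on $O_1=\mathcal P_1$. The line bundles $V_j\ominus V_{j-1}$ of $\varphi$ are trivial over $\mathcal P_0$, and hence, by Lemma 2.1, over an open set $O_0\supset\mathcal P_0$. This gives a reduction $U_0$ on $O_0$ with flag $\varphi$. In both we take the first $k$ columns from Step 1. Lemma 2.2 completes the proof. ∎

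THEOREM 3.3. *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\lambda^*$ consist of $n$ distinct numbers.*

a) *Under (A), $\ \alpha_n+1\le b(\mathcal M(\lambda^*))\le\beta_n+1$.*

b) *Under (B), $\ b(\mathcal M(\lambda^*))=\alpha_n+1$.*

c) *For the set $\mathcal S$ of all Hermitian matrices in $\mathbb F^{n\times n}$, $\ \alpha_n+1\le b(\mathcal S)\le\beta_n+n$.*

d) *For all matrices,*

$$\alpha_n+1\le b(\mathbb F^{n\times n})\le\beta_n+1+2(n-1)(1+\sqrt n).$$

*In particular $b(\mathbb F^{n\times n})=n^2/4+O(n^{3/2})$.*

PROOF: Each of these sets contains a set $\mathcal N(\lambda^*)$ to which Theorem 3.2 applies. This gives the lower bounds.

a) The set $\mathcal M(\lambda^*)$ is uniform. Apply Lemma 3.3 to the level sets of $\lfloor\omega/2\rfloor$, of which there are at most $\beta_n+1$.

b) Order the $m=\lfloor n/2\rfloor$ conjugate pairs. Let $Z_j(A)$ be the real invariant subspace belonging to the first $j$ pairs, and $W_j=Z_j\ominus Z_{j-1}$. The compression $B_j$ of $A$ to the plane $W_j$ has no real eigenvalue, so the bases $(v,B_jv)$ orient $W_j$.

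This maps $\mathcal M(\lambda^*)$ continuously to the manifold of $m$-tuples of mutually orthogonal oriented planes, which is one or two copies of $SO(n)/T$. By F2 its cells have $\alpha_n+1$ possible dimensions. The open cells of one dimension form a topological disjoint union of contractible sets. Over this union we can choose continuous orthonormal bases of the planes and of their orthogonal complement. In such a basis $A$ is in real Schur form, which is Hessenberg.

c) Let $r(A)$ be the number of distinct eigenvalues, a lower semicontinuous function. The sum $\lfloor\omega/2\rfloor+r$ takes at most $\beta_n+n$ values. On a level set both terms are locally constant. The distinct eigenvalues, in increasing order, are then continuous with locally constant multiplicities. So the level set is a topological disjoint union of finitely many sets to which Lemma 3.3 applies.

d) Let $r'(A)$ be the number of distinct real parts of the eigenvalues. It too is lower semicontinuous.

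Let $\pi(A)=(\pi_1\ge\pi_2\ge\cdots)$ be the partition of $n$ formed by the degrees of the invariant factors, and $\pi'$ its conjugate. The sum $\pi_1+\dots+\pi_t$ is the largest dimension of an invariant subspace generated by $t$ vectors, so it is lower semicontinuous. Conjugation reverses the dominance order, so $\pi'_1+\dots+\pi'_t$ is upper semicontinuous. With $q=\lfloor\sqrt n\rfloor$ put

$$\delta(A)=\sum_{t=1}^q\big[(\pi_1+\dots+\pi_t)-(\pi'_1+\dots+\pi'_t)\big].$$

Then $\delta$ is lower semicontinuous and $|\delta|\le q(n-1)$. Where $\delta$ is constant, the first $q$ rows and the first $q$ columns of the diagram of $\pi$ are locally constant. They determine $\pi$, because $(q+1)^2>n$.

The function

$$\lfloor\omega/2\rfloor+r+r'+\delta$$

takes at most $\beta_n+1+2(n-1)(1+q)$ values. On a level set, $\lfloor\omega/2\rfloor$, $r$, $r'$ and $\pi$ are locally constant. The distinct eigenvalues, ordered by real part and then by imaginary part, are therefore continuous with locally constant algebraic multiplicities. For real matrices a nonreal eigenvalue cannot become real, since $r$ would drop.

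The Jordan partition of each eigenvalue can only increase locally in the dominance order, by the same semicontinuity applied to $N_l$. These partitions add up, part by part, to $\pi$. So each of them is locally constant. Again the level set is a topological disjoint union of finitely many sets to which Lemma 3.3 applies. ∎

## §4. EXAMPLES

**Example 1.** Let $n=4$, and let $J_m$ be the nilpotent Jordan block of size $m$. By Theorem 3.1, a reduction exists near $\operatorname{diag}(1,1,2,2)$ and near $J_3\oplus J_1$. None exists on a complex neighborhood of $\operatorname{diag}(0,0,0,1)$ or of $J_2\oplus J_2$. The two nilpotent matrices have the same rank, so geometric multiplicity alone does not decide the question.

**Example 2.** Let $n=3$, $\mathbb F=\mathbb R$ and $\lambda^*=(0,i,-i)$. The matrices in $\mathcal N(\lambda^*)$ are the maps $x\mapsto a\times x$ with $a\in S^2$. For an orthogonal $U=(u_1,u_2,u_3)$ we have $u_3^TAu_1=\pm a^Tu_2$. A reduction would thus give a unit tangent field on the sphere. In this case the bound $b\ge2$ is the hairy ball theorem.

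**Example 3.** Under (A), the Schur form on $\mathcal M(\lambda^*)$ needs exactly $n(n-1)/2+1$ continuous pieces. For the lower bound, every $L_i$ is trivial over the part of a piece lying in $\mathcal N(\lambda^*)$, and F1 and Lemma 2.1 apply. For the upper bound, use $\sigma$ on each level set of $\omega$. Table 4.1 compares this with Theorem 3.3 a).

Table 4.1

| $n$ | Hessenberg, lower bound | Hessenberg, upper bound | Schur, exact |
|---|---|---|---|
| 3 | 2 | 2 | 4 |
| 4 | 3 | 4 | 7 |
| 5 | 5 | 6 | 11 |
| 10 | 21 | 23 | 46 |
| 100 | 2451 | 2476 | 4951 |

## §5. CONCLUDING REMARKS

(i) For the distinct spectra considered in [1], Theorem 3.1 shows that a reduction satisfying Hypothesis S always exists near a given solution. By Theorem 3.2, under (A) or (B) no rule $A\mapsto U(A)$ fixed in advance is continuous at every matrix with spectrum $\lambda^*$. A particular family $A(c)$ may still avoid the discontinuities of a particular rule.

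(ii) Consider a computation tree in the sense of [7] which uses continuous operations and sign tests, and returns a unitary Hessenberg reduction of every $n\times n$ matrix. By Theorem 3.2 it has at least $\alpha_n+1$ leaves, even if sufficiently small entries below the subdiagonal are tolerated. This counts the paths through the algorithm, not the tests in one run. Our upper bounds use the eigenvalues and are not proposed as practical routines.

(iii) We have not determined the exact values in parts a), c) and d) of Theorem 3.3 for general $n$, nor the analogue of Theorem 3.1 for real nonsymmetric matrices.
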